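# Falsifiability of Signed Neural SDEs Observed on a Time Lattice: Theory and Application to Symptom Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Psychological theories are often stated as signed networks, which say which symptoms raise or lower which others. Lu et al. (2025) proposed encoding such a theory as a family of neural stochastic differential equations (SDEs) on the unit cube and assessing it by its forecasts. We determine when such a family rules out any data at all. Our models are autonomous, each symptom's noise depends only on its own level, and surveys fall on a finite time lattice of arbitrary mesh. We impose no upper bound on Lipschitz constants and no lower bound on noise. (1) A strongly connected network of at least three symptoms is falsifiable if and only if it is cooperative, competitive, or a single consistently signed ring. These three types satisfy an explicit inequality on survey responses. Every other such network approximates every joint law of the responses, so no valid test of it has power above its level. (2) The proof rests on a converse to monotone systems theory: outside the three types, autonomous flows with the prescribed signs and sparsity interpolate almost every finite data set exactly. (3) If exact states and their extremes between closely spaced surveys are recorded, every sign and missing arrow of a fully signed network becomes testable against autonomous Lipschitz SDEs with full support.

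## 1 Introduction and Related Work

Ecological momentary assessment (EMA) asks patients to rate their symptoms several times a day. One purpose is to test theories of how symptoms drive one another (Borsboom, 2017; Millner et al., 2020). These theories are usually qualitative. They assert that stress raises negative affect, for example, without saying by how much.

Lu et al. (2025) developed a model class suited to this situation: latent neural SDEs that stay in the cube of possible ratings, with one coordinate per survey item. As a next step, they proposed letting a theory fix the directional influences, letting neural networks learn their form, and comparing theories by forecast accuracy. This presupposes that a theory excludes some data. Existing results do not tell us when it does, for two reasons.

**Limitation 1: Identifiability does not provide a test.** Recent work recovers the graph, signs, or drift of an SDE under various model assumptions (Manten et al., 2024; van Seeventer and Salehkaleybar, 2026; Schwank and Drton, 2026). But an identifiable hypothesis can still be untestable, as Shah and Peters (2020) showed for conditional independence. In that problem, monotonicity restores testability (Hore et al., 2025). One might therefore expect a theory that gives every arrow a sign to be testable.

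**Limitation 2: The classical theory covers only three sign patterns.** Signs constrain cooperative and competitive systems (Hirsch, 1982) and cyclic feedback systems (Mallet-Paret and Smith, 1990). The same three patterns arise from positivity of compound matrices (Weiss and Margaliot, 2021) and from balance of exterior powers of signed graphs (Mallory et al., 2013). These results delimit one mechanism for constraining dynamics. They leave open whether other networks are constrained in other ways.

**Insight: An oscillation between surveys can act as a programmable machine.** A negative feedback loop can make all symptoms oscillate. Their phase lags then store data, and the remaining arrows operate on those data. We show that, outside the three classical patterns, these operations can send a generic finite set of states to any other.

**Shortcomings of existing universality results.** Smale (1976) embeds arbitrary dynamics in a hypersurface of a competitive system, using interactions between all pairs of variables. Interpolation by neural ODEs usually relies on time-dependent controls (Cuchiero et al., 2020; Ruiz-Balet and Zuazua, 2023). Liu et al. (2026) obtain exact interpolation by autonomous flows for linear classes of fields with an approximation property. Fields with prescribed signs do not form a linear class, and cannot approximate a field with a wrong sign. Appendix A summarizes the comparison.

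**Contributions.** We work with autonomous models observed on a finite time lattice, with no quantitative bounds on the coefficients.

**(1)** We derive an observable inequality for the three classical patterns (Section 3).

**(2)** We prove that no other strongly connected network on at least three nodes restricts the law of the responses. More generally, we classify all networks that have no two-node source component (Section 4).

**(3)** We draw the consequences for testing and forecasting. We also show that exact records of extremes between closely spaced surveys make signs testable (Section 5).

**Broader Impact.** For clinical theorists, the classification is a check that can be run on a diagram before collecting data. For researchers in dynamical systems and machine learning, it describes what sparse, sign-constrained autonomous flows can interpolate.

**Notation.** Let $K=[0,1]^D$, and write coordinates as superscripts. A *network* $G$ is a set of signed arrows $(j\to d,\epsilon)$, with $j\ne d$ and $\epsilon=\pm1$. If both signs are present, we call $j\to d$ *unsigned*. A *source component* is a strongly connected component that receives no arrow from outside. *Switching* node $d$ means reverse-scoring it, $z^d\mapsto1-z^d$, which changes the sign of every arrow at $d$.

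## 2 Challenges with Standard Universality Arguments

**Definition 1.** A Lipschitz vector field $h$ *obeys* $G$ if, for all $j\ne d$:

- $h^d$ is nonincreasing in $z^j$ unless $G$ has a positive arrow $j\to d$;
- $h^d$ is nondecreasing in $z^j$ unless $G$ has a negative arrow $j\to d$.

Thus a missing arrow means no dependence, and an unsigned arrow allows any dependence. The dependence of $h^d$ on $z^d$ is free.

**Definition 2.** A *$G$-model* is an Itô SDE
$$dz_t^d=h^d(z_t)\,dt+g^d(z_t^d)\,dB_t^d,\qquad z_0\sim\mathcal N_{[0,1]}(\mu_0,\sigma_0^2I_D), \tag{1}$$
with Lipschitz coefficients and a truncated normal initial law, such that $h$ obeys $G$ and solutions started in $K$ stay in $K$. The *response* $X_t^d$ is the element of $\{0,\dots,10\}$ nearest to $10(z_t^d+\sigma_{\rm obs}\zeta)$. Here $\sigma_{\rm obs}>0$ is a parameter, and each response has its own independent standard normal $\zeta$.

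This is the model of Lu et al. with a network constraint added. We let $g^d$ depend only on $z^d$, so that all interaction is declared in the drift. For smooth $g^d$, the Stratonovich correction depends only on $z^d$ and does not affect the network.

**Definition 3.** $G$ is *vacuous* if, for every $\Delta>0$ and $M\ge1$, the laws of $(X_\Delta,\dots,X_{M\Delta})$ under $G$-models are dense among all laws on $\{0,\dots,10\}^{D\times M}$. Otherwise $G$ is *falsifiable*.

The mesh $\Delta$ can be the resolution of the recorded timestamps, so irregular schedules are included. Lu et al. use days and four-hour buckets. Proving vacuity raises three difficulties.

**Challenge 1: Signs survive limits.** A uniform limit of fields obeying $G$ has the same monotonicity properties. We must match the observations without approximating the dynamics that produced them.

**Challenge 2: There is no clock.** An autonomous model cannot switch between vector fields on a schedule, and it has no spare coordinate in which to keep time.

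**Challenge 3: Every coordinate is observed.** Complicated behavior on a lower-dimensional set is not enough. Competitive systems can have such behavior, yet we show next that they are falsifiable.

## 3 Constraints Imposed by Exceptional Networks

**Definition 4.** A strongly connected network is

- *cooperative* if some switching makes every arrow positive;
- *competitive* if some switching makes every arrow negative;
- *cyclic* if it has at least three nodes and they can be placed on a circle so that arrows join only neighbors, and all arrows between any two neighbors have the same sign.

It is *exceptional* if it has one of these properties. A single node is cooperative.

**Theorem 1.** **Suppose** that $G$ has an exceptional source component $G_0$. **Then** there are sign vectors $s,s'\in\{\pm1\}^{G_0}$ with the following property. For $t<t'$, let
$$E_\pm=\{\pm s_d(X_t^d-5)>0\ \text{ and }\ \pm s'_d(X_{t'}^d-5)>0\ \text{ for all } d\in G_0\}.$$
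Every $G$-model satisfies
$$\min\{\mathbb P(E_+),\mathbb P(E_-)\}\le 5/12. \tag{2}$$
This remains true for any initial law, and for time-dependent coefficients that are uniformly Lipschitz in the state.

An unconstrained law can give both events probability $1/2$. With $N$ independent patients, we may reject $G$ when both empirical frequencies exceed $11/24$. By Hoeffding's inequality, this test has level at most $e^{-N/288}$ and power at least $1-2e^{-N/288}$ against such a law.

The proof (Appendix B) combines the classical order and sign-change arguments with the synchronous coupling used in SDE comparison theorems (Geiß and Manthey, 1994).

## 4 Classification of Vacuous Networks

On the cube, the weighted sums parameterization (WSP) of Lu et al. is
$$h^d=w(z^d)\,\tilde h^d(z)+(1-w(z^d))\,c(z^d),\qquad g^d=w(z^d)\,\tilde g^d. \tag{3}$$
Here $w$ and $c$ are Lipschitz, $w$ vanishes at $0$ and $1$ and is positive between them, and $c(0)>0>c(1)$. On each face the normal noise vanishes and the drift points inward, so solutions stay in $K$ (Milian, 1995).

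**Theorem 2 (main result).** **Suppose** that no source component of $G$ has exactly two nodes. **Then** $G$ is vacuous **if and only if**

**(a)** $G$ has exactly one source component, and

**(b)** that component is not exceptional.

In this case the laws of the latent states $(z_\Delta,\dots,z_{M\Delta})$ are also weakly dense among all laws on $K^M$. The approximating models can be taken in the form (3), with any given $w$ and $c$, with $\tilde h$ obeying $G$, and with $\tilde g$ a positive constant.

The target law need not be Markov. It may also come from an SDE that contradicts every arrow of $G$. The core of the proof is deterministic.

**Theorem 3.** **Suppose** that $G$ has exactly one source component, and that this component has at least three nodes and is not exceptional. **Then**, for every $k$ and almost every $(a_1,\dots,a_k,b_1,\dots,b_k)\in(\mathbb R^D)^{2k}$, some bounded Lipschitz autonomous field on $\mathbb R^D$ obeys $G$ and has a time-one map sending each $a_i$ to $b_i$.

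If instead a source component is exceptional, the conclusion fails on an open set of data already for $k=2$ (Lemma 1).

**The construction.** Each coordinate follows a triangle wave, and turns around in response to one designated parent. We describe a nearby trajectory by the phase lag of each coordinate. An arrow $j\to d$ can pull the lag of $d$ toward that of $j$, or push it away. Which is allowed depends on the arrow's sign and on the directions in which the two nodes are moving.

We first show that many periods of these one-sided operations steer any generic finite set of lag vectors to any other. We then store the period count in the lags themselves, at a larger scale, so that one fixed map runs the whole program. Finally, we realize that map exactly by a field obeying $G$. Appendices C and D give the proofs.

## 5 Consequences for EMA Studies

**Vacuous theories cannot be tested or ranked.** The results of this section are proved in Appendix E.

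**Corollary 1.** **Suppose** that $G$ is vacuous, and let $Q$ be any law of the responses on a finite lattice. **Then:**

**(a)** a test based on finitely many independent patients that has level $\alpha$ under all $G$-models has power at most $\alpha$ against $Q$;

**(b)** for any split of the responses into past and future, the supremum over $G$-models of $\mathbb E_Q\log\mathbb P(\text{future}\mid\text{past})$ equals the score of $Q$ itself.

Two vacuous theories therefore have the same optimal forecast score, even if they contradict each other.

**One extra arrow can remove all testable content.** As an illustration, take the four suicide-study items modeled by Lu et al., arranged in a loop:
$$\text{stress}\xrightarrow{+}\text{negative affect}\xrightarrow{+}\text{desire to escape}\xrightarrow{+}\text{urge to die}\xrightarrow{-}\text{stress}.$$
This network is cyclic, hence falsifiable. It is neither cooperative nor competitive. Adding an arrow of either sign from negative affect to urge to die therefore makes it vacuous. So does leaving any one arrow unsigned.

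**A time-varying rate removes the lattice restriction.** The general model of Lu et al. allows time-dependent coefficients. One scalar function of time is enough.

**Corollary 2.** **Suppose** that $G$ satisfies the hypothesis of Theorem 3, and let $Z$ be any continuous $K$-valued process on $[0,T]$. **Then** $Z$ is a limit in law, in $L^1([0,T])$, of SDEs with drift $\rho(t)h$ and diffusion $\sqrt{\rho(t)}\,g$. Here each $(h,g)$ comes from a $G$-model, and each $\rho\ge0$ is smooth and deterministic.

Theorem 1 still applies to such time-changed models, so the dividing line is unchanged.

**Recording extremes restores testability.** Our construction makes large excursions between surveys. A survey could detect them by asking for each symptom's highest and lowest level since the last prompt.

Fix a node $d$ with no unsigned incoming arrow, and let $\epsilon_j$ be the sign of the arrow from its parent $j$. For $\theta\in K$, put
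$$O_\pm=\{z:\ \pm\epsilon_j(z^j-\theta^j)\ge0\text{ for every parent } j\text{ of } d\}.$$
Whether a path stays in $O_\pm$ is determined by its coordinatewise extremes.

**Theorem 4.** Let $t<t'$. Let $U_\pm\subset\{z:\pm(z^d-\theta^d)\ge0\}$ be Borel sets with $\mathbb P(z_t\in U_\pm)>0$, and let $\mathbb P_\pm$ denote conditioning on $z_t\in U_\pm$. Let $F_\pm$ be the event that $z_u\notin O_\pm$ for some $u\in[t,t']$. **Then:**

**(a)** every $G$-model satisfies
$$\mathbb E_-[z_{t'}^d]-\mathbb E_+[z_{t'}^d]\le\mathbb P_+(F_+)+\mathbb P_-(F_-); \tag{4}$$

**(b)** if an autonomous Lipschitz SDE on $K$ has full support at time $t$ and its drift coordinate $h^d$ violates Definition 1, then it violates (4) for some $\theta$, $U_\pm$ and $t'$.

Theorem 2 already allows exact states and arbitrarily short gaps between surveys. The gain here comes from the extremes.

## 6 Discussion and Future Work

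For strongly connected networks on at least three nodes, signs alone restrict lattice observations only in the three classical cases. Any other such theory needs further assumptions or richer measurements before it can be tested.

**Quantitative Theories.** Our approximating models are very fast and have very little noise. They are a nonlinear relative of aliasing in sampled linear systems (Hansen and Sargent, 1983). We do not claim that training would find them. The results show that evidence against a vacuous theory must rely on added restrictions, such as those implicit in an architecture or optimizer. The power attainable under an explicit bound on rates remains to be determined.

**Neural Architectures.** By Grönwall's inequality, vacuity passes to any family of Lipschitz neural drifts $\tilde h$ that is uniformly dense among the Lipschitz fields obeying $G$. It also passes to any larger model class, including one whose diffusion depends on all symptoms.

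**Remaining Cases.** We do not classify networks whose only source component has two nodes and is not cooperative. We also leave open the classification for strictly autonomous models when survey times have a continuous distribution and are recorded with infinite precision.

## References

Borsboom, D. (2017). A network theory of mental disorders. *World Psychiatry* 16.

Cuchiero, C., Larsson, M., and Teichmann, J. (2020). Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.* 2.

Geiß, C. and Manthey, R. (1994). Comparison theorems for stochastic differential equations in finite and infinite dimensions. *Stochastic Process. Appl.* 53.

Hansen, L. P. and Sargent, T. J. (1983). The dimensionality of the aliasing problem in models with rational spectral densities. *Econometrica* 51.

Harary, F., Norman, R. Z., and Cartwright, D. (1965). *Structural Models*. Wiley.

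Hirsch, M. W. (1982). Systems of differential equations which are competitive or cooperative. I: Limit sets. *SIAM J. Math. Anal.* 13.

Hore, R., Soloff, J. A., Barber, R. F., and Samworth, R. J. (2025). Testing conditional independence under isotonicity. arXiv:2501.06133.

Liu, Q., Lü, Q., and Zuazua, E. (2026). Autonomous flows: exact finite interpolation and uniform approximation obstructions. arXiv:2609.14002.

Lu, M., Liu, Y.-J., Nock, M. K., and Yacoby, Y. (2025). Neural stochastic differential equations on compact state spaces: theory, methods, and application to suicide risk modeling. arXiv:2508.17090.

Mallet-Paret, J. and Smith, H. L. (1990). The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *J. Dynam. Differential Equations* 2.

Mallory, D., Raz, A., Tamon, C., and Zaslavsky, T. (2013). Which exterior powers are balanced? arXiv:1301.0973.

Manten, G., Casolo, C., Ferrucci, E., Mogensen, S. W., Salvi, C., and Kilbertus, N. (2024). Signature kernel conditional independence tests in causal discovery for stochastic processes. arXiv:2402.18477.

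Milian, A. (1995). Stochastic viability and a comparison theorem. *Colloq. Math.* 68.

Millner, A. J., Robinaugh, D. J., and Nock, M. K. (2020). Advancing the understanding of suicide: the need for formal theory and rigorous descriptive research. *Trends Cogn. Sci.* 24.

Ruiz-Balet, D. and Zuazua, E. (2023). Neural ODE control for classification, approximation, and transport. *SIAM Rev.* 65.

Schwank, R. and Drton, M. (2026). Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.

Smale, S. (1976). On the differential equations of species in competition. *J. Math. Biol.* 3.

van Seeventer, G. and Salehkaleybar, S. (2026). Sign identifiability of causal effects in stationary stochastic dynamical systems. arXiv:2603.08311.

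Weiss, E. and Margaliot, M. (2021). A generalization of linear positive systems with applications to nonlinear systems: invariant sets and the Poincaré–Bendixson property. *Automatica* 123. arXiv:1902.01630.

# Appendix

## A Summary of Related Work

| Work | Systems | Conclusion |
|---|---|---|
| Hirsch; Mallet-Paret and Smith; Weiss and Margaliot | Exceptional sign patterns | Restrictions on trajectories |
| Smale | Competitive, all pairs interact | Arbitrary dynamics on a hypersurface |
| Cuchiero et al.; Ruiz-Balet and Zuazua | Time-dependent, no prescribed signs | Interpolation |
| Liu et al. | Autonomous, no prescribed signs | Exact interpolation |
| This work | Autonomous, any non-exceptional strongly connected pattern with $D\ge3$ | Exact generic interpolation; density of laws on finite lattices |

## B Proof of Theorem 1

A *copy move* on a sign vector replaces $s_d$ by $\epsilon s_j$ for some arrow $(j\to d,\epsilon)$.

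**Lemma 1.** Let $G_0$ be an exceptional source component. There are $s,s'\in\{\pm1\}^{G_0}$ with the following property. If two solutions of (1) share their Brownian motion, then almost surely their difference on $G_0$ does not have sign vector $s$ at time $t$ and $s'$ at time $t'>t$. The same holds for ODEs on $\mathbb R^D$ obeying $G$.

*Proof.* Let $\delta$ be the difference. Taking difference quotients one coordinate at a time gives
$$d\delta^d=\sum_j a_{dj}\,\delta^j\,du+b_d\,\delta^d\,dB^d.$$
The coefficients are bounded and progressively measurable. For $j\ne d$, a nonzero $a_{dj}$ has the sign of some arrow $j\to d$. Put
$$\mathcal E^d=\exp\Big(\int_t^{\cdot}(a_{dd}-b_d^2/2)\,du+\int_t^{\cdot} b_d\,dB^d\Big),\qquad \xi^d=\delta^d/\mathcal E^d.$$
Then $\xi$ has the same signs as $\delta$, and Itô's formula gives
$$\dot\xi^d=\sum_{j\ne d}a_{dj}\,(\mathcal E^j/\mathcal E^d)\,\xi^j. \tag{5}$$

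The equations for $d\in G_0$ form a closed linear system with pathwise bounded coefficients. By Euler approximation, its solution operator is a limit of finite products of maps $\xi^d\leftarrow\xi^d+\alpha\xi^j$, where $\alpha$ has the sign of an arrow $j\to d$.

Suppose $\xi$ goes from signs $s$ to signs $s'$. Then so does one of these products. Perturbing the numbers $\alpha$, we may assume that no intermediate coordinate vanishes. Hence $s'$ is obtained from $s$ by copy moves. It remains to find a pair for which this is impossible.

- If all arrows are positive, no copy move changes $\mathbf 1$. Take $(s,s')=(\mathbf 1,-\mathbf 1)$.
- If all arrows are negative, no copy move produces a constant vector. Take the same pair.
- In the cyclic case, give each edge of the circle the sign of its arrows, or any sign if it has none. Count the edges $\{j,d\}$ with $s_d\ne\epsilon s_j$. A move that changes $s_d$ removes one such edge and adds at most one. Take $s$ with count at most $1$, and $s'$ with count at least $|G_0|-1\ge2$.

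In the first two cases, we then undo the switching. ∎

**Proof that (2) holds.** Define $A_\pm$ like $E_\pm$, with $z^d-\frac12$ in place of $X^d-5$. Let $b_\pm$ be the probability of the time-$t$ conditions in $A_\pm$, so that $b_++b_-\le1$. Suppose that $e=\min\mathbb P(E_\pm)>5/12$.

Given a latent path outside $A_+$, some response meets its condition in $E_+$ with probability at most $1/2$. The responses are conditionally independent. So, given that path, $E_+$ is no more likely than the event that exactly one of its conditions fails. That event is disjoint from $E_+\cup E_-$, and therefore has probability at most $1-2e$. Thus $\mathbb P(A_+)\ge3e-1>1/4$. The same holds for $A_-$, and so
$$\frac{\mathbb P(A_+)}{b_+}+\frac{\mathbb P(A_-)}{b_-}>\frac14\Big(\frac1{b_+}+\frac1{b_-}\Big)\ge1.$$

Start two solutions at time $t$ from the two conditional laws, with a common Brownian motion. By the last display, with positive probability both meet their conditions at time $t'$. This contradicts Lemma 1. The argument used neither autonomy nor the form of the initial law. ∎

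## C Proof of Theorem 3

Throughout, $G_0$ is the unique source component. It has at least three nodes and is not exceptional. Every node of $G$ is reachable from it. Cycles and paths are directed.

### C.1 Choice of a skeleton

Call a cycle *negative* if it has an odd number of negative arrows, and *twisted* if it has an odd number of positive arrows. Equivalently, a cycle is twisted if $\prod(-\epsilon)=-1$ along it. Switching preserves both properties.

**Lemma 2.** After switching, $G$ contains a cycle
$$C:\quad r=c_0\to c_1\to\dots\to c_n=q\to r,\qquad n\ge1,$$
and a spanning tree directed away from $r$ that contains $c_0\to\dots\to c_n$. The tree arrows are positive, the closing arrow $q\to r$ is negative, and one of the following holds.

**(I)** There is a negative arrow $c_1\to c_m$ with $2\le m\le n$ and $\gcd(m-1,n)$ odd.

**(II)** There is an arrow $(j\to r,\epsilon)$ with $j\notin C$, and one of the following holds:

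- **(a)** $n$ is odd.
- **(b)** $n$ is even, and this arrow forms a twisted cycle with the tree path from $r$ to $j$.
- **(c)** $n$ is even, and there are a twisted cycle $C'$ and a path from $C'$ to $j$, both avoiding $C$. Each of their arrows is a tree arrow or points outside the subtree of its tail.

*Proof.* A strongly connected network with no negative cycle is cooperative (Harary et al., 1965). Indeed, all paths from a fixed node to a given node then have the same sign, and these signs define the switching. Applying this to $G_0$ and to its sign reversal, we see that $G_0$ has a negative cycle and a twisted cycle $C'$.

Let $C$ be a shortest negative cycle of $G_0$, of length $n+1$. If $n\ge2$, there is no negative cycle of length two. An arrow that reverses an arrow of $C$ then has the same sign as that arrow. Call an arrow between nodes of $C$ a *chord* if it neither belongs to $C$ nor reverses an arrow of $C$. In each case below we choose the tree first, and then switch so that its arrows are positive.

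Given a chord, label $C$ so that the chord is $c_1\to c_m$. Then $2\le m\le n$, and the chord is negative after switching. For $m=2$, this is because it has the opposite sign to the tree arrow. For $m\ge3$, it is because the chord closes a shorter cycle through $q\to r$, which cannot be negative.

*Suppose $n$ is odd.* If $G_0$ has a node outside $C$, some arrow enters $C$ from outside, which gives (II)(a). Otherwise $n\ge3$, and there is a chord because $G_0$ is not cyclic. This gives (I).

*Suppose $n$ is even and $C'$ meets $C$.* As $C$ is negative and has odd length, we can temporarily switch so that all its arrows are negative. Cut $C'$ at its visits to $C$. Some piece has an odd number of positive arrows, so closing it along $C$ gives a twisted cycle.

If this piece has interior nodes, take its endpoint as $r$ and put all its arrows but the last in the tree. This gives (II)(b). Otherwise the piece is a single positive arrow, hence a chord. After the final switching, its twisted cycle has $n-m+1$ positive arrows. Thus $m-1$ is odd, which gives (I).

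*Suppose $n$ is even and $C'$ avoids $C$.* Take a shortest path from $C'$ to $C$, and call its last arrow $j\to r$. Grow the tree from $C$ by breadth-first search. Among parallel arrows, prefer those used by $C'$ or the path. No arrow from a node outside $C$ then points to a descendant other than a child. This gives (II)(c). ∎

Write $p(d)$ for the tree parent of $d\ne r$, and set $p(r)=q$.

### C.2 Operations on phase lags

Order the nodes with $r$ first and tree parents before their children. Each node carries a *direction* $\sigma_d=\pm1$, initially $+1$, and a *lag* $x^d\in\mathbb R$. A *move* along an arrow $(j\to d,\epsilon)$ is a map
$$x^d\leftarrow x^j+\phi(x^d-x^j), \tag{6}$$
where $\phi$ is continuous and piecewise linear with finitely many pieces. There are two kinds of move.

- An *adjustment* leaves the directions unchanged. If $\epsilon\sigma_j\sigma_d=1$, the arrow is *aligned* and the slopes of $\phi$ must lie in $(0,1]$. Otherwise the arrow is *opposed* and the slopes must lie in $[1,\infty)$.
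- A *turn* uses the skeleton arrow $p(d)\to d$, has negative slopes, and reverses $\sigma_d$.

In a *sweep*, every node turns once, in the chosen order. Finitely many adjustments of $x^d$ may be inserted anywhere before the turn of $d$. A *lap* is two sweeps, viewed as a map of $\mathbb R^D$.

Between sweeps all directions agree. The skeleton arrow into $d$ is opposed just before $d$ turns and aligned just after. All moves are homeomorphisms that commute with translations along $\mathbf 1$.

A *cloud* is a finite family of points of $\mathbb R^D$, indexed by a set $I$. We write it as $\mathbf x=(x^d)_d$ with $x^d\in\mathbb R^I$. A vector in $\mathbb R^I$ is *simple* if its entries are distinct. A cloud is *simple* if $x^d-x^j$ is simple for all $d\ne j$. We write $u\sim v$ if $u$ and $v$ are simple and order $I$ in the same way.

By interpolation, a turn can replace $x^d$ by any vector $\hat x^d$ such that
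$$\hat x^d-x^{p(d)}\sim x^{p(d)}-x^d. \tag{7}$$
The same rule describes how a turn can be undone.

For $v\in\mathbb R^I$, the cloud $\mathbf x+v$ has coordinates $x^d+v$. Moves commute with this operation. For $\lambda\in\mathbb R^D$, the cloud $\lambda\pi$ has coordinates $\lambda_d\pi$. For simple $\pi$, define the cone
$$\mathcal C_\pi=\{\mathbf x:\ x^d-x^{p(d)}\sim\pi\text{ for all } d\ne r\}.$$

### C.3 Proof that laps can steer clouds

**Lemma 3 (reset).** If $x^q-x^r\sim\pi$ and $\mathbf y\in\mathcal C_\pi$, then for every large $R$, a sweep without adjustments sends $\mathbf x$ to $\mathbf y+R\pi$.

*Proof.* For large $R$, both sides of (7) are ordered like $\pi$ at every turn. ∎

**Lemma 4 (reordering).** There is $\lambda\in\mathbb R^D$, strictly increasing along the tree, with the following property. For all simple $\pi,\pi'$, all $\mathbf y\in\mathcal C_{\pi'}$ and every large $R$, some lap sends $\lambda\pi$ to $\mathbf y+R\pi'$. If $\mathbf y=\lambda\pi'$, all intermediate clouds can be taken simple.

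*Proof.* By (7), the turns of a sweep can send $\lambda\pi$ to $\mu\pi$ provided that $\mu_r>\lambda_q$ and
$$\operatorname{sign}(\mu_d-\mu_{p(d)})=\operatorname{sign}(\mu_{p(d)}-\lambda_d)\ne0\qquad(d\ne r).$$
Coefficients not specified below are chosen subject to these rules. All coefficients are distinct, except where we set two equal. Let $\eta>0$ be small.

*Case (I).* Choose $\lambda_q<\mu_{c_0}<\dots<\mu_{c_{m-1}}$. Just after $r$ turns, the chord is opposed and $\lambda_{c_m}>\lambda_{c_1}$. A linear adjustment can therefore raise the coefficient of $c_m$ above $\mu_{c_{m-1}}$. The turn of $c_m$ can then produce any $\mu_{c_m}<\mu_{c_{m-1}}$. Choose
$$\lambda_q<\mu_{c_m}<\dots<\mu_{c_n}=\mu_r,$$
and perturb the turn of $q$ so that it gives $x^q=\mu_r\pi+\eta\pi'$.

*Case (II).* Outside the subtree of $j$, choose $\lambda$ and $\mu$ increasing along the tree, with $\mu_r$ above all these $\lambda_d$. Then:

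- if $\epsilon=1$, take $\lambda_{p(j)}<\lambda_j<\mu_r$ and $\mu_j>\max(\mu_q,\mu_{p(j)})$;
- if $\epsilon=-1$, take $\lambda_j>\mu_{p(j)}$ and $\mu_j<\mu_r$.

Begin the second sweep with an adjustment along $j\to r$ that gives $x^r=\mu_q\pi-\eta\pi'$. As $\eta\to0$, the required slopes tend to $(\mu_q-\mu_j)/(\mu_r-\mu_j)$. This number lies in $(0,1)$ if $\epsilon=1$ and exceeds $1$ if $\epsilon=-1$, so the adjustment is allowed.

In both cases we now have $x^q-x^r=\eta\pi'$, and all clouds so far are simple. Finish the lap by Lemma 3. If $\mathbf y=\lambda\pi'$, the difference between two updated coordinates is a nonzero multiple of $\pi'$. The difference between an updated and an old coordinate is dominated by $R\pi'$. So the remaining clouds are simple too. ∎

**Lemma 5 (leaving the cones).** Every simple cloud is the image, under finitely many sweeps, of a cloud in some cone $\mathcal C_\rho$.

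*Proof.* We undo sweeps one at a time, and call each undone sweep a *step*. For $d\ne r$, define the *label* $a_d=x^{p(d)}-x^d$, considered up to $\sim$. Set $a_r=a_q$. It suffices to make all labels equal.

**Copying and keeping.** Choose distinct positive integers $k_d$ with $k_r>k_q$, and let $R$ be large. Turns are undone for children before their parents. By (7), we may therefore set $x^d=R^{k_d}a_d$ for every $d\ne r$. We may then undo the turn of $r$ by setting $x^r=R^{k_r}a_q$. The new label of $d\ne r$ is
$$a_{p(d)}\ \text{ if } k_{p(d)}>k_d\quad(d\text{ copies}),\qquad -a_d\ \text{ if } k_d>k_{p(d)}\quad(d\text{ keeps}).$$
These inequalities lie on the arrows of the skeleton, whose only cycle is $C$. Hence any assignment of "copy" and "keep" is possible, provided that at least one of $c_1,\dots,c_n$ copies.

**Writing.** Let $(i\to d,\epsilon')$ be an arrow with $i\ne r$ and $k_i>k_d$. We can also undo a linear adjustment along it. We do so just before undoing the turn of $r$ if $d\ne r$, and just after if $d=r$. At that moment $\sigma_i=\sigma_d$, so we may set
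$$x^d\leftarrow x^d+\epsilon'R^{k_d-k_i+1/2}(x^d-x^i)=-\epsilon'R^{k_d+1/2}a_i+O(R^{k_d}).$$
This replaces $a_d$ by $-\epsilon'a_i$ before the copying and keeping take place. It changes no comparison between exponents. If $d=q$, the turn of $r$ is undone using the new $a_q$.

The condition $k_i>k_d$ can be met in two situations:

- The arrow is the chord in (I), and $c_1,\dots,c_n$ all copy.
- The node $i$ lies outside $C$, the node $d$ lies outside the subtree of $i$, and all nodes outside $C$ keep. Here we give the subtree of $i$ the largest exponents.

**The rotating tape.** Unless stated otherwise, $c_1,\dots,c_n$ all copy. Their labels then rotate by one place at each step. Regard them as cells $u_1,\dots,u_n$ of a rotating tape, with indices modulo $n$ and with $u_{i+1}$ just ahead of $u_i$.

If $n\ge2$, letting the node that holds $u_{i+1}$ keep has the effect $u_i\leftarrow-u_{i+1}$. Doing this for $i=n-1,\dots,1$ gives $u_i=(-1)^i\rho$ for $1\le i\le n$, with $\rho$ simple. Now let every node copy for $D$ steps. All labels are then $\pm\rho$.

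It remains to make the tape constant. After that, $D$ more steps of copying make all labels equal.

*Case (I).* Writing along the chord gives $u_{i+m-1}\leftarrow u_i$, and we can choose $i$ by waiting. Let $e=\gcd(m-1,n)$. This is an odd proper divisor of $n$, so each residue class modulo $e$ contains a cell equal to $\rho$. Repeated writes spread that value through the class.

*Case (II)(a).* Let all nodes outside $C$ keep, so that $a_j$ changes sign at every step. Writing along $j\to r$ overwrites the cell at $q$ by $-\epsilon a_j$. Each cell returns to $q$ every $n$ steps. As $n$ is odd, we can give each cell either sign.

*Cases (II)(b) and (II)(c).* Now $n$ is even, so the tape alternates all the way round. After the $D$ copying steps, $a_d=-a_{p(d)}$ for all $d\ne r$. Define $\kappa=\pm1$ by $-\epsilon a_j=\kappa a_r$. While the tape rotates and the other nodes keep, both $a_j$ and $a_r$ change sign at every step, so $\kappa$ is constant.

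If $\kappa=-1$, a write along $j\to r$ reverses the cell at $q$. Writing at every second step during one rotation then makes the tape constant.

In case (b), $\kappa$ is the product of $-\epsilon'$ over the arrows of the twisted cycle. So $\kappa=-1$.

In case (c), put $\tilde a_d=(-1)^ta_d$ at step $t$, so that keeping preserves $\tilde a_d$. Let $(i\to d,\epsilon')$ be an arrow of $C'$ or of the path to $j$. One step can perform $\tilde a_d\leftarrow-\epsilon'\tilde a_i$ while preserving the tape and the other $\tilde a$ outside $C$. For a tree arrow, let $d$ copy. For any other arrow, write along it and let $d$ keep.

Transfer a label along the path to $j$, either directly or after first carrying it once around $C'$. Since $C'$ is twisted, these two choices give opposite values of $\tilde a_j$. One of them gives $\kappa=-1$. ∎

**Proposition 1.** Suppose that $x^q-x^r$ is simple and that $\mathbf y$ is a simple cloud. Then some composition of laps, whose first move is the turn of $r$, sends $\mathbf x$ to $\mathbf y$.

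*Proof.* By Lemma 5, finitely many sweeps send some $\mathbf y_0\in\mathcal C_\rho$ to $\mathbf y$. Put $\pi=x^q-x^r$. Applying Lemma 3 once or twice sends $\mathbf x$ to $\lambda\pi+v$ for some $v$. We choose between once and twice so that the total number of sweeps is even.

For one sufficiently large $R$, Lemma 4 provides two laps,
$$\lambda\pi\mapsto\lambda(-\rho)-R\rho,\qquad \lambda(-\rho)\mapsto(\mathbf y_0-v)+R\rho.$$
Their composition sends $\lambda\pi+v$ to $\mathbf y_0$. ∎

### C.4 Proof that one repeated lap can simulate many

**Lemma 6.** Let $\Psi_1,\dots,\Psi_N$ be laps and let $S\subset\mathbb R^D$ be bounded. There are a lap $\Psi$ and a point $o$ such that
$$\Psi^N(o+x)=o+\Psi_N\circ\dots\circ\Psi_1(x)\qquad(x\in S).$$

*Proof.* We may assume $N\ge2$. Enlarge $S$ to contain its images under the partial compositions. Let $\pi_k=k-(N+1)/2$ for $1\le k\le N$, extended periodically, and let $\pi'_k=\pi_{k+1}$. Put $o_k=\pi_k\lambda\in\mathbb R^D$. Lemma 4 gives a lap $\Theta$, with simple intermediate clouds, such that
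$$\Theta(o_k)=o_{k+1}+R_0\pi_{k+1}\mathbf 1$$
for some $R_0$. The identity is always an allowed adjustment. By inserting identities, we may assume that $\Theta,\Psi_1,\dots,\Psi_N$ have the same list of moves and differ only in the functions $\phi$.

For large $R$, we construct a lap with this list such that
$$\Psi(Ro_k+x)=R\,\Theta(o_k)+\Psi_k(x)\qquad(x\in S,\ 1\le k\le N). \tag{8}$$
Laps commute with translations along $\mathbf 1$, and $\sum_k\pi_k=0$. So (8) proves the lemma with $o=Ro_1$.

Proceed move by move. Suppose that the current image of $Ro_k+x$ is $R\hat o_k+\beta_k+\hat x$. Here $\hat o_k$ and $\hat x$ are the current images under $\Theta$ and $\Psi_k$, and $\beta_k\in\mathbb R^D$ does not depend on $R$ or $x$. Initially $\beta_k=0$.

Let the next move be along $i\to d$, with function $\vartheta$ in $\Theta$ and $\phi_k$ in $\Psi_k$. The numbers $y_k=\hat o_k^d-\hat o_k^i$ are distinct. Let $B$ bound all the values $|\hat x^d-\hat x^i|$, and prescribe
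$$\phi(Ry_k+\beta_k^d-\beta_k^i+y)=R\,\vartheta(y_k)+b_k+\phi_k(y)\qquad(|y|\le B),$$
with constants $b_k$ chosen below. For large $R$ these intervals are disjoint. Interpolate linearly between them, and use slope $1$ (adjustment) or $-1$ (turn) beyond them.

Across a gap, write $\delta y>0$, $\delta\vartheta$ and $\delta b$ for the increments of $y_k$, $\vartheta(y_k)$ and $b_k$. The slope on that gap is
$$\frac{R\,\delta\vartheta+\delta b+O(1)}{R\,\delta y+O(1)},$$
where the $O(1)$ terms do not depend on $R$ or on the $b_k$.

- For an aligned adjustment, $0<\delta\vartheta\le\delta y$. Take $b_k=-Ly_k$. The slope lies in $(0,1]$ if first $L$ and then $R$ is large.
- For an opposed adjustment, $\delta\vartheta\ge\delta y$. Take $b_k=Ly_k$, which likewise gives slope at least $1$.
- For a turn, $\delta\vartheta<0$, so the slope is negative for large $R$. Take $b_k=-\beta_k^i$.

The new value of $\beta_k^d$ is $\beta_k^i+b_k$, which vanishes after a turn. The last move of each node in a lap is a turn. So every $\beta_k$ ends at zero, and (8) holds. ∎

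### C.5 Proof that a lap is realized by an autonomous field

**Lemma 7.** Let $\Psi$ be a lap and let $S$ be bounded. There are a bounded Lipschitz field $f$ obeying $G$, a point $\gamma_0$ and a number $T>0$ such that the time-$2T$ map of $f$ sends $\gamma_0+x$ to $\gamma_0+\Psi(x)$ for all $x\in S$.

*Proof.* Factor each turn into three moves along the same arrow: a linear expansion, the *reflection* $\phi(y)=-y$, and a contraction. The first and third are allowed adjustments, because the arrow is opposed before the reflection and aligned after it.

All lags reached from $S$ are bounded. We may therefore alter each adjustment outside a bounded interval so that $\phi(y)-y$ is bounded. None of these bounds depends on $T$, which we take large.

**The base curve.** Give the $i$th node $d$ the time $\tau_d=iT/(D+1)$. Define
$$\Gamma(t)=T/2-\operatorname{dist}(t,2T\mathbb Z),\qquad\gamma^d(t)=\Gamma(t-\tau_d),\qquad\gamma_0=\gamma(0).$$
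The slope of $\gamma^d$ is the direction $\sigma_d$. The reflections of $d$ take place at $\tau_d$ and $\tau_d+T$.

Give each adjustment a time window of length $W$, where $W$ is a large constant independent of $T$. Place the windows in the order of the moves. Keep windows, reflection times, and the endpoints $0$ and $2T$ separated by at least a fixed multiple of $T$. Between moves, the trajectory will be
$$z^d(t)=\gamma^d(t+x^d), \tag{9}$$
where $x$ is the current lag vector.

**Speeds.** Consider an adjustment along $(i\to d,\epsilon')$. Let $\theta^d$ and $\theta^i$ be the affine functions of $z^d$ and $z^i$ that equal $t$ on the base curve near its window. Under (9), we have $\theta^d-\theta^i=x^d-x^i$ there.

Let $\chi$ be smooth and nondecreasing, equal to $0$ before the window and to $1$ after it. Since $W$ is large, we can ensure $\sup\chi'\cdot\sup|\phi(y)-y|\le1/2$. Define $y=y(\theta^d,\theta^i)$ and $F$ by
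$$\theta^d-\theta^i=y+\chi(\theta^d)(\phi(y)-y),\qquad F=\frac1{1-\chi'(\theta^d)(\phi(y)-y)}. \tag{10}$$
The right side of the first equation increases in $y$, with slopes bounded away from $0$ and $\infty$. So $y$ is well defined, Lipschitz, and decreasing in $\theta^i$. The function $F$ is Lipschitz, lies in $[2/3,2]$, and equals $1$ when $\theta^d$ is outside the window.

If $\dot\theta^i=1$ and $\dot\theta^d=F$, then $y$ is constant by (10). Crossing the window therefore changes $x^d-x^i$ from $y$ to $\phi(y)$, exactly as in (6).

If the arrow is aligned, $\phi(y)-y$ is nonincreasing, so $F$ is nondecreasing in $\theta^i$. If it is opposed, $F$ is nonincreasing in $\theta^i$. In both cases $\sigma_dF$ is monotone in $z^i$ with sign $\epsilon'$.

For $\sigma=\pm1$, define $f^d_\sigma$ as follows. For each adjustment of $d$ made with $\sigma_d=\sigma$, set $f_\sigma^d=\sigma F$ on the slab $\{z^d\in\gamma^d(\text{window})\}$. Elsewhere set $f^d_\sigma=\sigma$. For fixed $d$ and $\sigma$ the slabs are disjoint, because $\gamma^d$ passes each level once per period in each direction. They are also far from the levels $\pm T/2$.

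**Switching between the speeds.** Let $p=p(d)$, and let $\epsilon_d$ be the sign of the skeleton arrow $p\to d$. Then $\epsilon_d\gamma^p(t)=\gamma^d(t+\ell)$, where $\ell=\tau_d-\tau_p$ for $d\ne r$ and $\ell=T+\tau_r-\tau_q$ for $d=r$. Both $\ell$ and $T-\ell$ are at least $T/(D+1)$.

At the level $T/2-s$, with $0\le s\le T$, the signal $\epsilon_d\gamma^p$ equals $\Gamma(\ell-s)$ when $\gamma^d$ is rising and $\Gamma(\ell+s)$ when it is falling. Set
$$\psi_d(T/2-s)=\tfrac12\big(\Gamma(\ell-s)+\Gamma(\ell+s)\big),$$
and extend $\psi_d$ by constants. This function is $1$-Lipschitz, and is constant within distance $T/(D+1)$ of each of $\pm T/2$.

Put $\Sigma^d(z)=\epsilon_dz^p-\psi_d(z^d)$. On the base curve,
$$\Sigma^d=\sigma_d\min\{s,\ T-s,\ \ell,\ T-\ell\}. \tag{11}$$
Define
$$f^d=\operatorname{median}\big(f_{-1}^d,\ \Sigma^d,\ f_{+1}^d\big).$$
The median is nondecreasing in each argument, and each argument has the monotonicity that $G$ requires. So $f$ obeys $G$. It is also bounded and Lipschitz.

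**Verification.** Bounded lags change $\Sigma^d$ by a bounded amount. By (11), $f^d=f^d_{\sigma_d}$ along the proposed trajectory, except within a bounded time of a reflection of $d$. Thus (9) solves the equation between moves, and the windows perform the adjustments. During each move, all other nodes travel at unit speed.

Near $\tau_d$, we have $f^d_{\pm1}=\pm1$ and $\psi_d$ is constant. Hence
$$\dot z^d=\operatorname{median}(-1,\ \tau_d-x^p-t,\ 1).$$
So $z^d$ is symmetric about the time $\tau_d-x^p$. It enters as $T/2+t+x^d-\tau_d$ and leaves as $T/2-(t+2x^p-x^d-\tau_d)$. The new lag is $2x^p-x^d$, which is the reflection. The calculation near $\tau_d+T$ is the same, with signs reversed.

By uniqueness for Lipschitz ODEs, this curve is the trajectory. At times $0$ and $2T$ all directions are $+1$, so (9) reads $z=\gamma_0+x$. ∎

Apply Lemma 6, and then Lemma 7 on a set containing all the intermediate iterates. Translating space and rescaling time gives the following.

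**Proposition 2.** Let $\Phi$ be a composition of laps, let $S$ be bounded, and let $\Delta>0$. Some bounded Lipschitz autonomous field obeying $G$ has time-$\Delta$ map equal to $\Phi$ on $S$.

Almost every cloud is simple. Propositions 1 and 2 therefore prove Theorem 3, once the switching is undone. ∎

## D Proof of Theorem 2

**Proof that (a) and (b) are necessary.** Distinct source components have independent initial states and independent Brownian motions. Their responses are therefore independent, and independence is preserved in the limit. If a source component is exceptional, Theorem 1 applies. In either case $G$ is falsifiable.

Now assume (a) and (b). The source component has at least three nodes, so Appendix C applies. Switching maps models to models, so we may work with the skeleton of Lemma 2.

To prove latent density, it suffices to approximate a law $Q$ with finitely many atoms $(\xi_{k,1},\dots,\xi_{k,M})$ in the interior of $K^M$, with weights $Q_k$. Choose an interior point $\mu_0$. After a small perturbation, $\mu_0$ and the points $\xi_{k,m}$ together form a simple cloud.

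**Proof that the initial law can select an atom.** Choose a compact interval $J$ around $\mu_0^r-\mu_0^q$ that contains none of the numbers $\xi_{k,m}^r-\xi_{k,m}^q$. Put $\xi_{k,0}=\mu_0+k\eta e_r$, where $e_r$ is the $r$th basis vector. Take $\eta>0$ so small that every $\xi^r_{k,0}-\xi^q_{k,0}$ lies in the interior of $J$. Proposition 1 gives a composition of laps $\Phi$ with
$$\Phi(\xi_{k,m-1})=\xi_{k,m}\qquad\text{for all } k\text{ and } 1\le m\le M.$$

The variable $z_0^r-z_0^q$ has no atoms, and it concentrates in the interior of $J$ as $\sigma_0\to0$. Split its distribution into consecutive quantile blocks of masses $Q_k$. Choose an increasing piecewise linear bijection $\chi$, equal to the identity outside $J$, that maps all but a vanishing mass of the $k$th block into a shrinking neighborhood of $\xi^r_{k,0}-\xi^q_{k,0}$. Let $\Lambda$ be the map
$$x^r\leftarrow x^q+\chi(x^r-x^q).$$
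Then the law of $\Lambda(z_0)$ converges to $\sum_kQ_k\delta_{\xi_{k,0}}$.

The map $\Phi$ is fixed and continuous. The map $\Lambda$ is the identity on fixed neighborhoods of the points $\xi_{k,m}$ with $m\ge1$. Hence the law of $\big((\Phi\circ\Lambda)^m(z_0)\big)_{m=1}^M$ converges to $Q$. Fix $\sigma_0$ and $\chi$ that give the desired accuracy.

The first move of $\Phi$ is the turn of $r$, and $\chi$ can be absorbed into its function $\phi$. So $\Phi\circ\Lambda$ is again a composition of laps. By Proposition 2, it is the time-$\Delta$ map of a field $f$ obeying $G$, on a set containing $K$ and its first $M$ iterates.

**Proof that the dynamics can be confined to the cube.** Up to time $M\Delta$, the trajectories of $f$ from $K$ stay in some box $[-L,L]^D$. Let $H:\mathbb R\to(0,1)$ be an increasing smooth diffeomorphism. Choose it to be the identity on an open interval containing all coordinates of the points $\xi_{k,m}$ and, with probability close to one, all coordinates of $z_0$. Apply $H$ coordinatewise. The transformed field
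$$\bar h^d(z)=H'(H^{-1}z^d)\,f^d(H^{-1}z)$$
obeys $G$ on the compact box $K'=H([-L,L])^D$. Its lattice law still approximates $Q$.

Undo the switching. On $K'$, set
$$\tilde h^d=\frac{\bar h^d-(1-w(z^d))\,c(z^d)}{w(z^d)},$$
and extend $\tilde h$ to $K$ by clipping each coordinate to $K'$. Both $\tilde h$ and the drift (3) are Lipschitz and obey $G$. The drift (3) equals $\bar h$ on $K'$.

Take $\tilde g^d=\nu>0$. By Grönwall's inequality, as $\nu\to0$ the SDE converges in probability to the ODE, uniformly on $[0,M\Delta]$. This proves latent density.

**Proof that the response laws are dense.** For each array of responses, choose an interior latent array whose coordinates lie strictly inside the corresponding rounding intervals. Approximate the resulting finitely supported latent law, and let $\sigma_{\rm obs}\to0$. ∎

## E Proofs for Section 5

**Proof of Corollary 1.** A rejection probability is a polynomial in the response law. The bound $\alpha$ therefore extends from a dense set of laws to all laws, which proves (a).

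For (b), Gibbs' inequality shows that no model scores higher than $Q$. Along models converging to $Q$, the conditional probabilities converge at each of the finitely many arrays in the support of $Q$. So the scores converge to that of $Q$. ∎

**Proof of Corollary 2.** Let $\Delta=T/M<1$. By Theorem 2, there is a $G$-model that can be coupled with $Z$ so that $\mathbb E\max_{1\le m\le M}|z_{m\Delta}-Z_{m\Delta}|\le\Delta$. Choose a smooth nondecreasing $A$ with $A(0)=0$ and
$$A=m\Delta\quad\text{on }[(m-1)\Delta+\Delta^2,\ m\Delta].$$
The process $z_{A(t)}$ has the stated form, with $\rho=A'$. Its expected $L^1$ distance from $Z$ tends to zero as $M\to\infty$, because $Z$ is continuous and $K$ is bounded. ∎

**Proof of Theorem 4(a).** Couple the two conditioned processes with a common Brownian motion, and let $\delta=z_+-z_-$. Then $\delta_t^d\ge0$. Outside $F_+\cup F_-$, every term on the right of (5) for the node $d$ is nonnegative, so $\delta_{t'}^d\ge0$. On $F_+\cup F_-$, we have $\delta_{t'}^d\ge-1$. Taking expectations gives (4). ∎

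**Proof of Theorem 4(b).** The violation and the continuity of $h$ give interior points $a_\pm$ such that
$$a_+^d=a_-^d,\qquad \epsilon_j(a_+^j-a_-^j)>0\text{ for every parent } j,\qquad h^d(a_+)<h^d(a_-).$$
Let $\theta=(a_++a_-)/2$ and $t'=t+\tau$. For solutions started at $a_\pm$, the left side of (4) is
$$\tau\big(h^d(a_-)-h^d(a_+)\big)+o(\tau).$$
The points $a_\pm$ have positive distance from the complements of $O_\pm$. By the fourth-moment Burkholder–Davis–Gundy inequality, the right side of (4) is $O(\tau^2)$, uniformly over nearby starting points.

Fix a small $\tau$ for which the left side exceeds this bound. Let $U_\pm$ be the intersection of a small ball around $a_\pm$ with $\{\pm(z^d-\theta^d)\ge0\}$. These sets have positive probability, by full support. Expectations depend continuously on the starting point, so (4) fails when the balls are small enough. ∎
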